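# Guaranteed efficiency in quantile regression for censored residual life

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating equations for quantiles of censored residual life differ in where they put the inverse probability of censoring weight. We ask what fraction of the semiparametric information can be guaranteed, by the best placement or by any estimator at all, when the residual life distribution is not assumed to be smooth in the covariates. We determine this fraction exactly. Let $\tau$ be the quantile level, and let $g$ be a lower bound on the probability that follow-up reaches the modelled quantile. If the density of log residual life at that quantile is the same for all covariate values, the answer is
$$g\left(\frac{1+\sqrt{1-\tau}}{1+g\sqrt{1-\tau}}\right)^2 .$$
It is attained by moving a part $1-\sqrt{1-\tau}$ of the constant $\tau$ inside the weight. The resulting induced smoothed estimator needs no working model. If the density varies by a bounded factor, the answer is the value of a game on four points, and a placement of the weight again attains it.

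## 1 Introduction

A patient whose dental restoration has survived its first year wants to know how much longer it will last. Quantile regression for residual life answers such questions by modelling one quantile of the remaining lifetime and leaving the rest of its distribution free. If censoring is independent of the lifetime and the covariates, inverse probability of censoring weighting (IPCW) fits the model without smoothing over the covariates. This matters in studies such as the dental cohort analyzed by Kim, Caplan and Kang (2022), where six factors and age were recorded for 1551 patients.

The weight has been put in three places. Jung et al. (2009), following Ying et al. (1995), weight the indicator of surviving past the quantile. Li et al. (2016) weight the indicator of failing before it. Kim, Zhou and Jeong (2012), like Bang and Tsiatis (2002), weight the whole estimating function. Kim, Caplan and Kang (2022) applied induced smoothing (Brown and Wang 2005) to the last two choices and found in simulations that the choice matters under heavy censoring. For regression at a fixed time, Blanche et al. (2023) and Overgaard (2025) compared the asymptotic variances of such methods and showed that none is always best.

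Augmented estimating equations can remove the loss of efficiency if the conditional lifetime distribution is estimated consistently (Robins and Rotnitzky 1992). Robins and Ritov (1997) showed, for missing data models, that this cannot be done uniformly without smoothness in the covariates. Mou et al. (2022) quantified the resulting loss for linear functionals, up to constant factors. These results do not say how much efficiency can be secured in a censored regression, or which estimator secures it. We know of no earlier treatment of that question.

We answer it for the quantile residual life model. The optimum over all estimators is attained within a one-parameter family of placements. Consider median regression with a common density at the median, and suppose follow-up reaches the median with probability at least one half. The estimator of Kim, Caplan and Kang then guarantees an efficiency of 64%. The new placement guarantees 79.5%, and no estimator guarantees more.

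Our criterion is a maximin efficiency in the spirit of Gastwirth (1966). The lower bound uses the random partition idea of Robins and Ritov, and the upper bound adapts the proof of the matrix Kantorovich inequality (Marshall and Olkin 1990). The new ingredient is a reduction to four extreme lifetime distributions, which makes the two bounds meet.

Section 2 introduces the model and the estimators, and Section 3 describes their computation. The theorems are stated in Section 4 and evaluated numerically in Section 5. Section 6 discusses their scope. The appendices contain the proofs.

## 2 Model and estimation

### 2.1 Semiparametric quantile regression model

Let $T$ be a failure time, and let $X\in\mathbb R^{p+1}$, $p\ge1$, be a covariate vector with first component 1. The censoring time $C$ is independent of $(T,X)$. Fix a follow-up time $t_0$ and a level $\tau\in(0,1)$, and put
$$k=1-\tau,\qquad r=\sqrt{1-\tau}.$$
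All probabilities are conditional on $\min(T,C)>t_0$, which preserves the independence. Define
$$R=\log(T-t_0),\qquad D=\log(C-t_0),\qquad Y=R\wedge D,\qquad \delta=I[R\le D].$$
We observe $n$ independent copies of $(Y,\delta,X)$, so $n$ is the number at risk at $t_0$.

Let $S_x=1-F_x$ be the survival function of $R$ given $X=x$. The model is
$$F_x(q_x)=\tau,\qquad q_x=x^\top\beta_0 .\tag{1}$$
We write $h_x$ for the density of $F_x$ at $q_x$. The survival function of $D$ is $G$, and $\hat G$ is its Kaplan–Meier estimator.

### 2.2 Placement of the censoring weight

When $G(s)>0$, the weight
$$W(s)=\frac{\delta I[Y\le s]}{G(Y)}+\frac{I[Y>s]}{G(s)}$$
has conditional mean one given $(R,X)$. For $a\in[0,1]$, let
$$\psi_a(s)=W(s)\{I[R\le s]-a\}-(\tau-a).\tag{2}$$
This is observable, because $W(s)I[R\le s]=\delta I[Y\le s]/G(Y)$. It satisfies $E\{\psi_a(q_X)\mid X\}=0$.

The *placement* $a$ is the part of the constant that sits inside the weight. The choice $a=0$ gives the function of Li et al. (2016), and $a=1$ gives that of Jung et al. (2009). The choice $a=\tau$ weights the whole function, as do Kim, Zhou and Jeong (2012), although they use $\delta/G(Y)$ in place of $W(s)$. Each $\psi_a$ is an augmented IPCW function with a constant augmentation.

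### 2.3 Estimation via induced smoothed functions

Let $\Phi$ be the standard normal distribution function and let $\sigma_i=n^{-1/2}\|X_i\|$. Let $\hat W_i$ be $W_i$ with $\hat G$ in place of $G$, taking $0/0=0$. Define
$$\tilde U(\beta,a)=\frac1n\sum_{i=1}^nX_i\left[\Phi\!\left(\frac{X_i^\top\beta-Y_i}{\sigma_i}\right)\frac{\delta_i}{\hat G(Y_i)}-\tau-a\{\hat W_i(X_i^\top\hat\beta_{IS})-1\}\right].\tag{3}$$
For $a=0$ the last term is absent, and the root is the estimator $\hat\beta_{IS}$ of Kim, Caplan and Kang (2022) in its non-iterative form.

For general $a$, let $\hat\beta(a)$ be the root of (3). We take the root of least norm if there are several, and zero if there is none. The last term of (3) does not involve $\beta$, so $\tilde U(\cdot,a)$ is the gradient of a smooth convex function.

### 2.4 Variance functions

Appendix A shows that the conditional variance of $\psi_a(q_x)$ is
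$$v_a(x)=\tau k+\int_{-\infty}^{q_x}\{(1-a)^2(S_x-k)+a^2k\}\,d(1/G).\tag{4}$$
The asymptotic variance of a Kaplan–Meier estimate of $S_x(q_x)$ from subjects who all have $X=x$ is
$$v(x)=k^2\int_{-\infty}^{q_x}\frac{dF_x}{S_x^2G}=\tau k+k\int_{-\infty}^{q_x}\frac{S_x-k}{S_x}\,d(1/G).\tag{5}$$
The second form follows by integration by parts. We measure efficiency against the usual semiparametric information for the conditional restriction (1),
$$\mathcal I=E\{XX^\top h_X^2/v(X)\}.\tag{6}$$
The proofs use only the formula (6).

These expressions suggest a placement. For $u\le q_x$, let $\pi=1-k/S_x(u)$, which is the chance that a subject censored at $u$ would have failed by $q_x$. Then
$$v_a(x)-v(x)=\int_{-\infty}^{q_x}\frac{k(a-\pi)^2}{1-\pi}\,d(1/G).$$
The model forces $0\le\pi\le\tau$. Over this range the maximum of the integrand is $\max\{ka^2,(\tau-a)^2\}$, and this maximum is smallest at
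$$a_\tau=1-\sqrt{1-\tau}.$$

## 3 Computation

Any routine for $\hat\beta_{IS}$ also yields $\hat\beta(a)$.

**Step 1:** Compute $\hat G$ and $\hat\beta_{IS}$ from the subjects at risk at $t_0$.

**Step 2:** Choose $a$, by default $a_\tau$, and set $\tau_i=\tau+a\{\hat W_i(X_i^\top\hat\beta_{IS})-1\}$.

**Step 3:** Starting from $\hat\beta_{IS}$, solve the same smoothed equation with $\tau$ replaced by $\tau_i$ in the $i$th term.

The two equations have the same derivative in $\beta$, and the $\tau_i$ need not be updated.

## 4 Asymptotic properties

Fix $g\in(0,1)$ and $\kappa\ge1$. For $K\ge1$, let $\mathcal P_K$ be the class of laws that satisfy (1) and the following conditions, for all $x,x'$ in a set of probability one.

- **C1** $F_x$ is continuous and has a $K$-Lipschitz density on $[q_x-1/K,q_x+1/K]$. Moreover, $1/K\le h_x\le K$ and $h_x\le\kappa h_{x'}$.
- **C2** $\|x\|\le K$ and $\|\beta_0\|\le K$. The eigenvalues of $\Omega=E(XX^\top)$ are at least $1/K$.
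- **C3** $G(q_x)\ge g$. There is a constant $\nu\ge q_x+1/K$ such that $P(Y>\nu)\ge1/K$ and $G$ is $K$-Lipschitz on $(-\infty,\nu]$.

Like the conditions of Kim, Caplan and Kang (2022), these do not require $S_x$ to be continuous in $x$. The constant $g$ limits the censoring and $\kappa$ limits the heteroscedasticity. The constant $K$ will not appear in the answer.

Put $\Lambda=-\log G$ and $y(u)=P(Y\ge u)$, and let
$$\chi_a(u)=E\{X(I[R\le q_X]-a)I[R\wedge q_X\ge u]\}.$$
Define
$$A=E(h_XXX^\top),\qquad B_a=E\{v_a(X)XX^\top\},\qquad \Gamma_a=\int_{-\infty}^\nu\frac{\chi_a\chi_a^\top}{y}\,d\Lambda .$$

**Theorem 1.** *Let $a\in[0,1]$ and $\Sigma_a=A^{-1}(B_a-\Gamma_a)A^{-1}$. Along every sequence of laws $P_n\in\mathcal P_K$, the vector $n^{1/2}\Sigma_a^{-1/2}\{\hat\beta(a)-\beta_0\}$ converges in distribution to a standard normal vector. Here $\Sigma_a$ and $\beta_0$ are evaluated at $P_n$.*

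We define the *guaranteed efficiency* of an arbitrary sequence of estimators $\hat\beta$ by
$$\frac1{\operatorname{eff}(\hat\beta)}=\sup_{c\ne0,\;K,\;L}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_K}E_P\min\left[\frac{n\{c^\top(\hat\beta-\beta_0)\}^2}{c^\top\mathcal I^{-1}c},\,L\right].\tag{7}$$
The truncation at $L$ avoids moment conditions on $\hat\beta$.

The best value of (7) is described by a finite game. Put $\alpha=1/g-1$ and
$$V(m)=1+\alpha m,\qquad V_a(m)=1+\alpha\left\{\frac{a^2}{\tau}+\frac{(1-a)^2m}{k}\right\}.$$
For a probability distribution $\mu$ on the four vertices $(m,\phi)\in\{0,1\}\times\{1,\kappa\}$, let
$$Q(a,\mu)=\frac{E_\mu V_a(m)\;E_\mu\{\phi^2/V(m)\}}{(E_\mu\phi)^2},\qquad \rho_a=\max_\mu Q(a,\mu),\qquad \rho^*=\min_{0\le a\le1}\rho_a .\tag{8}$$
A vertex represents a lifetime distribution with density $\phi$ at its quantile. The failures below the quantile occur just after $t_0$ if $m=0$, and just before the quantile if $m=1$.

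**Theorem 2.**

*(i) For every $a\in[0,1]$ and every law in $\mathcal P_K$, we have $\Sigma_a\preceq\rho_a\mathcal I^{-1}$. Moreover, $\operatorname{eff}\{\hat\beta(a)\}=1/\rho_a$.*

*(ii) Every sequence of estimators has $\operatorname{eff}(\hat\beta)\le1/\rho^*$. This remains true if, in (7), we fix any $c\neq0$, any atomless law of $X$ allowed by C2, and any Lipschitz $G$ that takes the value $g$.*

Thus the largest guaranteed efficiency is exactly $1/\rho^*$, and $\hat\beta(a)$ attains it when $a$ minimizes $\rho_a$. Knowledge of the covariate and censoring distributions would not raise it. The proof of Lemma 1 below expresses $\rho^*$ and the best placement through a convex program in two variables. The next theorem shows that the explicit rule $a_\tau$, which involves neither $g$ nor $\kappa$, is optimal or close to optimal.

**Theorem 3.**

*(i) If $\kappa=1$, then $a_\tau$ is the unique minimizer of $\rho_a$, and*
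$$\frac1{\rho^*}=g\left(\frac{1+r}{1+gr}\right)^2.$$

*(ii) Let $\gamma=\alpha(1-r)/(1+r)$, $u_0=1+\gamma$ and $u_1=1/g+\gamma$. For every $\kappa\ge1$,*
$$\rho_{a_\tau}=\frac{(\kappa^2u_1-gu_0)^2}{4\kappa(\kappa-g)(\kappa u_1-u_0)}\ \le\ \left\{1+(1-g)\frac{1-r}{1+r}\right\}\rho^*.$$
*Furthermore, $\rho_{a_\tau}<\rho_a$ for all $a<a_\tau$. In particular, $\hat\beta(a_\tau)$ has a strictly larger guaranteed efficiency than $\hat\beta_{IS}$ for all $\tau$, $g$ and $\kappa$.*

The proofs are in Appendices A, B and C.

## 5 Numerical results

All numbers in this section are evaluations of asymptotic formulas. For $\kappa=1$, definition (8) reduces to
$$\rho_a=\max_{0\le m\le1}V_a(m)\{1-(1-g)m\}.$$

**Table 1.** Guaranteed efficiency $1/\rho_a$ for $\kappa=1$. The column $a=0$ refers to $\hat\beta_{IS}$. No estimator can exceed the last column.

| $\tau$ | $g$ | $a=0$ | $a=\tau$ | $a=1$ | $a=a_\tau$ |
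|---|---|---|---|---|---|
| 0.25 | 0.80 | 0.938 | 0.941 | 0.500 | 0.972 |
| 0.25 | 0.50 | 0.793 | 0.793 | 0.200 | 0.848 |
| 0.25 | 0.25 | 0.532 | 0.532 | 0.077 | 0.588 |
| 0.50 | 0.80 | 0.833 | 0.889 | 0.667 | 0.951 |
| 0.50 | 0.50 | 0.640 | 0.667 | 0.333 | 0.795 |
| 0.50 | 0.25 | 0.395 | 0.400 | 0.143 | 0.526 |
| 0.75 | 0.80 | 0.625 | 0.842 | 0.750 | 0.918 |
| 0.75 | 0.50 | 0.395 | 0.571 | 0.429 | 0.720 |
| 0.75 | 0.25 | 0.221 | 0.308 | 0.200 | 0.444 |

Heteroscedasticity lowers these values. For $\tau=g=0.5$ and $\kappa=2$, Theorem 3(ii) shows that $\hat\beta(a_\tau)$ guarantees $0.580$, and that no estimator guarantees more than $0.630$.

The gain also appears at ordinary distributions. Let $T-t_0$ and $C-t_0$ have the same exponential distribution, independently of $X$, so that half of the observations are censored. Then $\chi_a$ is proportional to $EX$, and $\Gamma_a$ does not affect the slopes. The efficiency for a slope is $v/v_a$, where
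$$v=(1-k^2)/2,\qquad v_a=\tau k+(1-a)^2(-\log k-\tau)+a^2\tau .$$

**Table 2.** Efficiency for a slope in the exponential example.

| $\tau$ | $a=0$ | $a=\tau$ | $a=1$ | $a=a_\tau$ |
|---|---|---|---|---|
| 0.25 | 0.971 | 0.975 | 0.500 | 0.993 |
| 0.50 | 0.846 | 0.886 | 0.500 | 0.963 |
| 0.75 | 0.569 | 0.722 | 0.500 | 0.878 |

## 6 Discussion

We have found the largest efficiency that can be guaranteed in the quantile residual life model, and have shown that one extra smoothed fit attains it.

The calculations also suggest why Kim, Caplan and Kang (2022) saw the fully weighted equation deteriorate as censoring grew. Its summand $\delta\{I[R\le q_X]-\tau\}/G(Y)$ has conditional mean $\tau P\{G(R)=0\mid X\}$. With their Weibull lifetimes and uniform censoring, this bias is positive and grows as follow-up shortens. When the bias is zero, the conditional variance still exceeds $v_\tau(x)$ by $\tau^2\int_{q_x}^\infty S_x\,d(1/G)$. Both defects come from censoring after the quantile, and the weight $W(q_x)$ removes them.

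Theorem 2(ii) is a statement about uniform performance. It does not rule out estimators that are efficient at each fixed law, or over a class that is uniformly smooth in $x$. Our results are asymptotic, and they assume that censoring does not depend on the covariates. They also summarize the profile $x\mapsto G(q_x)$ by its lower bound $g$. For a specified nonconstant profile the guarantee remains valid, but covariate-dependent weights may improve it.

## Appendix A. Proof of Theorem 1

All probabilities are under $P_n$. The vector $b$ ranges over a fixed ball $\|b\|\le L_0$, and constants depend only on $K$, $\tau$, $p$ and $L_0$. Write
$$q_i=X_i^\top\beta_0,\qquad I_i=I[R_i\le q_i],\qquad s_i=q_i+n^{-1/2}X_i^\top b .$$
For large $n$, all $s_i$ lie in $\mathcal S=[-K^2-1,K^2+1]\cap(-\infty,\nu]$. On $(-\infty,\nu]$, both $G$ and $y$ are at least $1/K$.

**The Kaplan–Meier estimator.** For $u,s\le\nu$, let
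$$M_j(u)=(1-\delta_j)I[Y_j\le u]-\Lambda(u\wedge Y_j),\qquad \eta_j(s)=\int_{-\infty}^s\frac{dM_j}{y}.$$
These are bounded martingales, also conditionally on $(R_j,X_j)$. Let $\hat y$ be the empirical version of $y$. When $\max_iY_i>\nu$, the standard identity (Fleming and Harrington 1991, Section 3.2) reads
$$1-\frac{\hat G(s)}{G(s)}=\frac1n\sum_j\int_{-\infty}^s\frac{\hat G(u-)}{G(u)}\frac{dM_j(u)}{\hat y(u)} .$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup|\hat y-y|=o_p(1)$. Lenglart's inequality then shows that the right side is uniformly $O_p(n^{-1/2})$. A second application replaces its integrand by $1/y$. Hence, uniformly in $s\le\nu$,
$$\epsilon_n(s):=\frac{G(s)}{\hat G(s)}-1=\frac1n\sum_j\eta_j(s)+o_p(n^{-1/2})=O_p(n^{-1/2}).\tag{9}$$

Over an interval of length $n^{-1/4}$, the increment of $\eta_j$ has variance $O(n^{-1/4})$. The increment of $n^{-1/2}\sum_j\eta_j$ therefore has fourth moment $O(n^{-1/2})$. Cover $\mathcal S$ by $O(n^{1/4})$ such intervals and apply Doob's inequality on each. This gives
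$$\sup\{|\epsilon_n(s)-\epsilon_n(s')|:\ s,s'\in\mathcal S,\ |s-s'|\le KL_0n^{-1/2}\}=o_p(n^{-1/2}).\tag{10}$$

**The initial estimator has no first-order effect.** We claim that
$$\sup_b\Big\|n^{-1/2}\sum_iX_i\{\hat W_i(s_i)-\hat W_i(q_i)\}\Big\|=o_p(1).\tag{11}$$
First consider the same sum with $W$ in place of $\hat W$. We have $W=W^+-W^-$, where
$$W^+(s)=1/G(s\wedge Y),\qquad W^-(s)=(1-\delta)I[Y\le s]/G(Y).$$
Both functions are bounded and nondecreasing on $(-\infty,\nu]$. Their conditional means given $X$ differ by one, and are Lipschitz because $W^+$ is Lipschitz. For fixed $b$, the sum therefore has mean zero and variance $O(n^{-1/2})$.

If $b$ moves by at most $\varepsilon$, the sum moves by at most
$$Kn^{-1/2}\sum_i\sum_\pm\{W_i^\pm(s_i+K\varepsilon n^{-1/2})-W_i^\pm(s_i-K\varepsilon n^{-1/2})\}.$$
This bound has mean $O(\varepsilon)$ and variance $O(n^{-1/2})$. Taking a finite $\varepsilon$-net and then letting $\varepsilon\to0$ proves (11) for $W$.

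Next, $\hat W_i(s)=W_i(s)\{1+\epsilon_n(s\wedge Y_i)\}$. Passing from $W$ to $\hat W$ adds to the $i$th difference the amount
$$\{W_i(s_i)-W_i(q_i)\}\epsilon_n(s_i\wedge Y_i)+W_i(q_i)\{\epsilon_n(s_i\wedge Y_i)-\epsilon_n(q_i\wedge Y_i)\}.$$
The first terms are negligible by (9), since $E\sup_b|W_i(s_i)-W_i(q_i)|=O(n^{-1/2})$. The second terms are negligible by (10). This proves (11).

**Smoothing.** Let $\Delta_i(b)=\Phi\{(s_i-R_i)/\sigma_i\}-I_i$. We claim that, uniformly in $b$,
$$n^{-1/2}\sum_iX_i\,\delta_i\Delta_i(b)/\hat G(Y_i)=Ab+o_p(1).\tag{12}$$
Terms with $|R_i-q_i|>1/K$ may be set to zero. For them $\Delta_i$ is exponentially small in $n$, while $\delta_i/\hat G(Y_i)\le n$ almost surely.

For the remaining terms, substitute $R_i=q_i+\sigma_it$ and use C1 and the identity
$$\int\{\Phi(z-t)-I[t\le0]\}\,dt=z .$$
This yields $E\{\Delta_i(b)\mid X_i\}=n^{-1/2}h_{X_i}X_i^\top b+O(n^{-1})$. The same substitution shows that $\sup_b|\Delta_i|$ and $\sup_b\|\nabla_b\Delta_i\|$ have means $O(n^{-1/2})$.

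By (9), we may therefore replace $\hat G$ by $G$ in (12). The resulting sum has mean $Ab+o(1)$ and variance $O(n^{-1/2})$. Its Lipschitz constant in $b$ is $O_p(1)$. This proves (12).

**The leading term.** Put $\xi_n=n^{-1/2}\sum_iX_i\{\hat W_i(q_i)(I_i-a)-(\tau-a)\}$. By (9),
$$\xi_n=n^{-1/2}\sum_iX_i\psi_{a,i}(q_i)+n^{-3/2}\sum_{i,j}X_iW_i(q_i)(I_i-a)\,\eta_j(q_i\wedge R_i)+o_p(1).$$
The kernel of the double sum is bounded. For $i\ne j$, its mean is zero given subject $i$, and is $\int(\chi_a/y)\,dM_j$ given subject $j$. The diagonal and the degenerate part of its Hoeffding decomposition contribute $O_p(n^{-1/2})$.

Since $W(s)-1=-\int_{-\infty}^sdM/G$, we obtain $\xi_n=n^{-1/2}\sum_i\zeta_i+o_p(1)$, where
$$\zeta_i=X_i(I_i-\tau)-\int_{-\infty}^\nu\left\{\frac{X_i(I_i-a)I[u\le q_i]}{G(u)}-\frac{\chi_a(u)}{y(u)}\right\}dM_i(u).$$
Given $(R,X)$, the integral has mean zero, and $E\{d\langle M\rangle(u)\mid R,X\}=I[R\ge u]G(u)\,d\Lambda(u)$. Also $d\Lambda/G=d(1/G)$, and for $u\le q_x$,
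$$E\{(I[R\le q_x]-a)^2I[R\ge u]\mid X=x\}=(1-a)^2\{S_x(u)-k\}+a^2k .$$
Expanding the square now gives (4) and
$$\operatorname{Var}(\zeta_i)=B_a-2\Gamma_a+\Gamma_a=B_a-\Gamma_a\succeq\tau k\,\Omega .$$
The $\zeta_i$ are uniformly bounded, so Lindeberg's theorem applies.

**Conclusion.** For $a=0$, equation (12) gives
$$n^{1/2}\tilde U(\beta_0+n^{-1/2}b,a)=\xi_n+Ab+o_p(1)\quad\text{uniformly in }b.\tag{13}$$
The eigenvalues of $A$ are at least $K^{-2}$. For large $L_0$, with probability as close to one as desired, (13) therefore has a positive inner product with $b$ on the whole sphere $\|b\|=L_0$. By convexity a root then exists, and every root lies inside the sphere. Hence
$$n^{1/2}\{\hat\beta(a)-\beta_0\}=-A^{-1}\xi_n+o_p(1).$$
In particular, $\hat\beta_{IS}-\beta_0=O_p(n^{-1/2})$. By (11), equation (13) then holds for every $a$, and the same argument completes the proof. ∎

## Appendix B. Proof of Theorem 2

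### B.1 The finite game

**Lemma 1.** *Let $\mathcal A$ be $[0,1]$ or a single point of it, and let $\rho=\min_{a\in\mathcal A}\rho_a$. There are $a\in\mathcal A$ and $w>0$ such that*
$$wV_a(m)+\frac{\phi^2}{wV(m)}\le2\sqrt\rho\,\phi\qquad\text{for all }(m,\phi)\in[0,1]\times[1,\kappa].\tag{14}$$
*There is also a $\mu$ such that $Q(a',\mu)\ge\rho$ for every $a'\in\mathcal A$.*

*Proof.* Let
$$\ell(a,w;m,\phi)=\frac12\left\{\frac{wV_a(m)}{\phi}+\frac{\phi}{wV(m)}\right\},\qquad \lambda=\min_{a\in\mathcal A,\,w>0}\ \max_{\text{vertices}}\ \ell .$$
The minimum is attained, because $\ell\to\infty$ as $w\to0$ or $w\to\infty$, uniformly in $a$. Put
$$\Psi=wV_a(m)+\phi^2/\{wV(m)\}-2\lambda\phi .$$
At the minimizer, $\Psi\le0$ on the vertices. Since $\Psi$ is convex in $(m,\phi)$, the same holds on the rectangle. Averaging over any $\mu$ and applying the arithmetic–geometric mean inequality gives $Q(a,\mu)\le\lambda^2$. Thus $\rho\le\lambda^2$.

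Conversely, $E_\mu\Psi$ is linear in $\mu$ on a compact simplex. It is convex in $(w,wa)$ on a convex set, and $\max_\mu E_\mu\Psi\ge0$ at every point of that set. By the minimax theorem (Sion 1958), a single $\mu$ satisfies $E_\mu\Psi\ge0$ for all $w>0$ and all $a'\in\mathcal A$. Minimizing over $w$ gives $Q(a',\mu)\ge\lambda^2$. Hence $\rho=\lambda^2$, and both claims follow. ∎

We shall also use an elementary fact. With $\bar m=E_\mu m$, the strictly convex quadratic $a\mapsto E_\mu V_a(m)$ has
$$\text{minimizer}\quad\frac{\tau\bar m}{k+\tau\bar m}\qquad\text{and minimum}\quad 1+\frac{\alpha\bar m}{k+\tau\bar m}.\tag{15}$$

### B.2 The guarantee for $\hat\beta(a)$

The measure $d(1/G)$ gives $(-\infty,q_x]$ mass at most $\alpha$, and $k\le S_x\le1$ on this set. Therefore
$$m_x=\frac1{\tau\alpha}\int_{-\infty}^{q_x}(S_x-k)\,d(1/G)$$
lies in $[0,1]$. By (4) and (5),
$$v_a(x)\le\tau kV_a(m_x),\qquad v(x)\ge\tau kV(m_x).$$

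Let $h_*=\inf_xh_x$. Apply (14) with $\mathcal A=\{a\}$ at the point $(m_x,h_x/h_*)$, and put $t=wh_*/(\tau k)$. We get
$$t\,v_a(x)+\frac{h_x^2}{t\,v(x)}\le2\sqrt{\rho_a}\,h_x .$$
Multiplying by $xx^\top$ and integrating gives the first inequality in
$$tB_a+t^{-1}\mathcal I\ \preceq\ 2\sqrt{\rho_a}\,A\ \preceq\ t\rho_aA\mathcal I^{-1}A+t^{-1}\mathcal I .$$
The second follows by expanding $(t\sqrt{\rho_a}A-\mathcal I)\,\mathcal I^{-1}(t\sqrt{\rho_a}A-\mathcal I)\succeq0$. Hence
$$\Sigma_a\preceq A^{-1}B_aA^{-1}\preceq\rho_a\mathcal I^{-1}.$$
Theorem 1 holds along every sequence in $\mathcal P_K$, and the loss in (7) is bounded and continuous. It follows that $\operatorname{eff}\{\hat\beta(a)\}\ge1/\rho_a$.

### B.3 The bound for all estimators

Fix $c$, the law of $X$ and $G$ as in part (ii), and let $G(q^*)=g$. Fix a distribution $\mu$ on the vertices $j=(m_j,\phi_j)$.

**Four lifetime distributions.** For $\varepsilon>0$, put $q=q^*-\varepsilon$. For each $j$, choose a positive Lipschitz density $f_j$ on $\mathbb R$, with survival function $S_j$, such that $S_j(q)=k$ and $f_j=\phi_j$ near $q$. Place all but $\varepsilon$ of its mass below $q$ in $(-\infty,-1/\varepsilon)$ if $m_j=0$, and in $(q-\varepsilon,q)$ if $m_j=1$. Then $S_j(u)\to k+\tau m_j$ for each $u<q^*$ as $\varepsilon\to0$.

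Let $\bar f$, $\bar S$ and $\bar\phi$ be the $\mu$-averages of $f_j$, $S_j$ and $\phi_j$. Write $v_a[S]$ and $v[S]$ for (4) and (5) computed from $S$ and $q$, and put $\iota=\sum_j\mu_j\phi_j^2/v[S_j]$. As $\varepsilon\to0$, dominated convergence and (15) give
$$v[S_j]\to\tau kV(m_j),\qquad v_a[\bar S]\to\tau kE_\mu V_a(m),\qquad v[\bar S]\to\tau k\min_aE_\mu V_a(m).$$
Consequently
$$\frac{\iota\,v_a[\bar S]}{\bar\phi^2}\to Q(a,\mu),\qquad \frac{\iota\,v[\bar S]}{\bar\phi^2}\to\min_aQ(a,\mu).\tag{16}$$
We keep $\varepsilon$ fixed until the last step.

**Moving all four quantiles together.** Call $N$ admissible if it is smooth, has compact support, and equals 1 near $q$. For small $|\theta|$,
$$S_{j,\theta}=S_j+\theta\phi_jN$$
is a survival function with a positive density. Its $\tau$-quantile is exactly $q+\theta$, and its density there is exactly $\phi_j$.

Let $J$ be a measurable map from covariate values to vertices, and let $P_{J,b}$ be the law with $S_x=S_{J(x),\,x^\top b}$. It satisfies (1) with $\beta_0=qe_1+b$, where $e_1$ is the first unit vector. Taking $\nu=q^*$, we see that $P_{J,b}\in\mathcal P_K$ for all $J$ and all small $b$, with a single $K$.

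Let $\bar P_b$ be the averaged law, which has $S_x=\bar S+(x^\top b)\bar\phi N$. The likelihood ratio of one observation with respect to $\bar P_0$ is
$$1+(X^\top b)\,\bar\phi\left\{-\delta\frac{N'(Y)}{\bar f(Y)}+(1-\delta)\frac{N(Y)}{\bar S(Y)}\right\}.$$
It is linear in $b$ with a bounded score, so the family is differentiable in quadratic mean. Its information at zero is $\bar\phi^2i(N)\Omega$, where
$$i(N)=\int\frac{G\,N'^2}{\bar f}\,du-\int\frac{N^2}{\bar S}\,dG .$$

Write $N=\bar S\omega$. Then $N'^2/\bar f=\bar S^2\omega'^2/\bar f-(\bar S\omega^2)'$, and integration by parts gives
$$i(N)=\int G\,\bar S^2\omega'^2/\bar f\;du .$$
For large $l$, let $\omega$ be the continuous function that vanishes outside $(-l,l)$, has $\omega(q)=1/k$, and satisfies
$$\omega'\propto\bar f/(G\bar S^2)\ \text{ on }(-l,q),\qquad \omega'\propto-\bar f/\bar S^2\ \text{ on }(q,l).$$
For this choice,
$$i(N)\le\left\{k^2\int_{-l}^q\frac{\bar f\,du}{G\bar S^2}\right\}^{-1}+\left\{k^2\int_q^l\frac{\bar f\,du}{\bar S^2}\right\}^{-1}\longrightarrow\frac1{v[\bar S]}\qquad(l\to\infty).$$
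This $N$ is a limit of admissible functions. Indeed, approximate $N'$ in $L^2$ on $(-l,q)$ and on $(q,l)$ by smooth functions with compact support in these intervals and with integrals $1$ and $-1$. The functional $i$ is continuous under this approximation. Hence
$$\inf_{N\text{ admissible}}i(N)\le1/v[\bar S].\tag{17}$$

**Hiding the vertices.** Partition the covariate space into $n^3$ sets of equal probability. Let $J$ be constant on each set, with values drawn independently from $\mu$.

With probability at least $1-1/n$, the $X_i$ fall in different sets. Given such covariates, the $J(X_i)$ are independent draws from $\mu$. The law of the sample under $P_{J,b}$, averaged over $J$, is therefore within $1/n$ in total variation of its law under $\bar P_b$.

By Chebyshev's inequality, in probability over $J$,
$$E\{XX^\top I[J(X)=j]\mid J\}\to\mu_j\Omega\qquad\text{for each }j.\tag{18}$$
The variance (5) of $S_{j,\theta}$ is continuous in $\theta$. Thus $\mathcal I(P_{J,b/\sqrt n})\to\iota\Omega$ in probability for each fixed $b$.

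A supremum over $J$ is at least an average over $J$, and the loss is bounded. For each fixed $b$, the supremum over $\mathcal P_K$ in (7) is therefore at least
$$E_{\bar P_{b/\sqrt n}}\min\left[\frac{n\iota\,\{c^\top(\hat\beta-qe_1-n^{-1/2}b)\}^2}{c^\top\Omega^{-1}c},\,L\right]-o(1).\tag{19}$$

We now use the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11). Suppose a parametric family is differentiable in quadratic mean at zero, with nonsingular information $\mathcal J$. Then, for any estimators $T_n$ and any bowl-shaped loss $\mathcal L$,
$$\sup_{\mathcal B\text{ finite}}\ \liminf_n\ \max_{b\in\mathcal B}E_{b/\sqrt n}\,\mathcal L(\sqrt n\,T_n-b)\ \ge\ E\mathcal L(Z),$$
where $Z$ is centered normal with covariance $\mathcal J^{-1}$.

Apply this to (19) and let $L\to\infty$. We obtain
$$\frac1{\operatorname{eff}(\hat\beta)}\ge\frac{\iota}{\bar\phi^2\,i(N)} .$$
By (17) and then (16), it follows that $1/\operatorname{eff}(\hat\beta)\ge\min_aQ(a,\mu)$. Choosing $\mu$ from Lemma 1 with $\mathcal A=[0,1]$ proves part (ii).

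### B.4 Sharpness for each placement

Let $\mu$ maximize $Q(a,\cdot)$. Choose nonrandom maps $J_n$ for which (18) holds, and let $P_n=P_{J_n,0}$. Since (4) is affine in $S_x$,
$$A\to\bar\phi\,\Omega,\qquad B_a\to v_a[\bar S]\,\Omega,\qquad \mathcal I\to\iota\,\Omega .$$
The vector $\chi_a(u)$ is a linear combination, with bounded coefficients, of the vectors $E\{XI[J_n(X)=j]\}$. These converge to $\mu_jEX=\mu_j\Omega e_1$.

Take $c\ne0$ orthogonal to $e_1$. Then $c^\top A^{-1}\chi_a(u)\to0$ uniformly in $u$, so $\Gamma_a$ makes no contribution in the limit. Thus
$$\frac{c^\top\Sigma_ac}{c^\top\mathcal I^{-1}c}\to\frac{\iota\,v_a[\bar S]}{\bar\phi^2}.$$
Theorem 1 and (16) give $\operatorname{eff}\{\hat\beta(a)\}\le1/\rho_a$. Together with Section B.2, this proves part (i). ∎

## Appendix C. Proof of Theorem 3

Since $(1-a_\tau)^2=k$ and $a_\tau^2/\tau=(1-r)/(1+r)$, we have $V_{a_\tau}=V+\gamma$. Its values at $m=0$ and $m=1$ are $u_0$ and $u_1$, and $gu_1\le u_0\le1/g$. Put
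$$w^2=\frac{\kappa(\kappa-g)}{\kappa u_1-u_0}.$$
The denominator lies between $(\kappa-g)/g$ and $(\kappa-g)u_1$, so
$$\kappa/u_1\le w^2\le\kappa g .\tag{20}$$

**The value of $\rho_{a_\tau}$.** Write $\ell(m,\phi)$ for $\ell(a_\tau,w;m,\phi)$. The choice of $w$ gives
$$\ell(0,\kappa)=\ell(1,1)=\lambda:=\frac{w^2u_1+g}{2w}.$$
By (20), $w^2u_0\le\kappa$, which implies $\ell(0,1)\le\ell(0,\kappa)$. Likewise $w^2u_1\ge\kappa g$, which implies $\ell(1,\kappa)\le\ell(1,1)$. As in Lemma 1, it follows that $\rho_{a_\tau}\le\lambda^2$.

Now let
$$z=\frac{\kappa^2-w^2u_0}{w^2u_1-g}.$$
By (20), the denominator is positive and
$$z\ge\frac{\kappa(\kappa-gu_0)}{g(\kappa u_1-1)}\ge\kappa r\ge r .\tag{21}$$
For the middle inequality, note that $\kappa-gu_0=rg(\kappa u_1-1)$ at $\kappa=1$. As functions of $\kappa$, the left side has slope 1 and the right side has slope $rgu_1\le2r/(1+r)<1$. When $\kappa=1$, we have $w^2=g$ and $z=r$.

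Let $\mu$ put masses $1/(1+z)$ and $z/(1+z)$ on $(0,\kappa)$ and $(1,1)$. By the definition of $z$, the numbers $wE_\mu V_{a_\tau}$ and $w^{-1}E_\mu(\phi^2/V)$ are equal. Their sum is $2\lambda E_\mu\phi$. Hence $Q(a_\tau,\mu)=\lambda^2$, and so $\rho_{a_\tau}=\lambda^2$. Substituting for $w$ gives the formula in part (ii).

**Smaller placements.** By (15), the strictly convex function $Q(\cdot,\mu)$ is minimized at $\tau z/(k+z)$. By (21), this point is at least $\tau r/(k+r)=a_\tau$. For $a<a_\tau$, therefore,
$$\rho_a\ge Q(a,\mu)>Q(a_\tau,\mu)=\rho_{a_\tau}.$$
If $\kappa=1$, the minimizer is exactly $a_\tau$, and the same inequalities hold for every $a\ne a_\tau$. In that case
$$\lambda=\frac{1+g+g\gamma}{2\sqrt g}=\frac{1+gr}{(1+r)\sqrt g},$$
which proves part (i).

**Larger placements.** For $a\ge a_\tau$ we have $V_{a_\tau}(0)\le V_a(0)$. By (15) with $\bar m=1$, we also have $V_a(1)\ge1/g$, so that
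$$V_{a_\tau}(1)=(1+g\gamma)/g\le(1+g\gamma)V_a(1).$$
It follows from (8) that $\rho_{a_\tau}\le(1+g\gamma)\rho_a$. The previous paragraph gives the same bound for $a<a_\tau$. Minimizing over $a$ and using $g\gamma=(1-g)(1-r)/(1+r)$ completes part (ii). ∎
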